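# Necessary and Sufficient Conditions for Mode-Detectability under Destabilizing Lipschitz Attack Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when an attack that destabilizes a hidden mode system must reveal the mode. We study Lipschitz plants with bounded noise and a constant mode, attacked through an unknown time-invariant state feedback policy with known slope bounds. Khajenejad, Jin and Yong stated that instability and stable mode-matched observers suffice. We give a counterexample and replace their theorem by three characterizations. i) Up to an arbitrarily small enlargement of the uncertainty bounds, the mode can be identified along every unbounded trajectory if and only if it can be identified by the time the state leaves a fixed ball, and this is equivalent to a finite-horizon inequality. ii) For plants at bounded distance from positively homogeneous ones, one inequality covers all noise levels, and a growth rate settles the case of exponential divergence. iii) For positive and for nonresonant plants with linear principal part, the condition is an eigenvalue test. When the conditions hold at every noise level, a simple elimination algorithm identifies the mode along every unbounded trajectory, given mode-matched estimators with bounded error.

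## I. Introduction

An attacker who can operate switches and inject false data into a cyber-physical system leaves the operator with two unknowns: the configuration in force, called the *mode*, and the rule that generates the injected signal. Small attacks can be lost in the noise, so the mode cannot always be identified. For safety, the question is whether an attack can drive the state arbitrarily far while the mode remains ambiguous.

*Literature review.* Multiple-model estimators for such systems were developed for stochastic noise in [2] and for bounded noise in [3], whose sufficient conditions for eliminating all false modes assume a bounded state space. Model discrimination methods test whether all outputs of different models separate within a given horizon [4], also for learned Lipschitz models [5]. These tests fail as soon as one bounded trajectory stays ambiguous.

For linear plants with unconstrained attack signals, zero dynamics characterize identifiability [6] and vulnerability to stealthy attacks [7]. In the same setting, Sun, Cho and Hwang [8] characterize when attacks of large impact reveal their mode, and our Definition 3 adapts their idea. Stealthy destabilization of nonlinear plants under statistical detectors is studied in [9].

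Khajenejad, Jin and Yong [1] consider nonlinear plants attacked through an unknown Lipschitz *policy*. Their main result, [1, Theorem 1], asserts that all false modes are eliminated if the mode-matched observers satisfy a stability condition and the midpoint of the closed-loop Jacobian bounds is unstable in each mode. Neither hypothesis compares different modes, and Section VI-A shows that the assertion fails.

*Contributions.* We supply the missing condition and show that it is necessary.

i) Theorem 1 treats all Lipschitz plants, without mixed-monotonicity or instability hypotheses. Its necessity part allows an arbitrarily small enlargement of the uncertainty.

ii) Theorem 2 treats plants with a homogeneous principal part. Its criteria do not involve the noise level. They need no enlargement for homogeneous plants with additive noise whose noise and initial sets surround the origin.

iii) Theorem 3 gives an eigenvalue test for two classes with linear principal part. Corollary 2 gives the weakest condition on closed-loop Jacobian bounds that works for all plants with those bounds.

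We also bound the state reached before identification by an observer that only checks inequalities between bounded-error estimates. We make no claim about trajectories that remain below these bounds, and our general criterion has no a priori bound on its horizon.

The proofs adapt classical tools: Lipschitz extension [10] and the associated data validation test [11], loop erasure [12] with the argument of König's lemma, extremal trajectories for the joint spectral radius [13], and eigenvectors of convex processes [14], [15].

## II. Preliminaries

*Notation.* Norms and distances refer to the maximum norm $\|\cdot\|$, and $\|\cdot\|_1$ is the 1-norm. Inequalities between vectors or matrices are entrywise, and $(a,b)$ is a stacked vector. A mapping $\phi$ is *homogeneous* if $\phi(tz)=t\phi(z)$ for all $t\ge0$.

**Definition 1** (Slope-Bounded Mappings). Let $\mathcal J_1,\dots,\mathcal J_p\subset\mathbb R^{1\times n}$ be nonempty, compact and convex, and put $N_j(h)=\max_{J_j\in\mathcal J_j}J_jh$. Let $\mathcal J$ be the set of matrices with $j$-th row in $\mathcal J_j$ for all $j$. The class $\mathcal M(\mathcal J)$ consists of all $\mu:\mathbb R^n\to\mathbb R^p$ with
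$$\mu_j(x)-\mu_j(x')\le N_j(x-x')\quad\text{for all }x,x',j.$$

Euclidean balls $\mathcal J_j$ give the Lipschitz policies of [1, Assumption 2], and intervals give the Jacobian bounds of [1, Assumption 4]. The class contains the linear maps $J\in\mathcal J$ and is invariant under $\mu\mapsto t\mu(\cdot/t)$ for $t>0$.

**Proposition 1** (Interpolation, after [10]). *Let $\eta\ge0$, and let a nonempty finite or infinite family $(x_k,d_k)$ satisfy*
$$d_{k,j}-d_{t,j}\le N_j(x_k-x_t)+\eta\quad\text{for all }k,t,j.\tag{1}$$
*Then some $\mu\in\mathcal M(\mathcal J)$ satisfies $\|\mu(x_k)-d_k\|\le\eta$ for all $k$.*

*Proof.* Put $\mu_j(x)=\inf_t\,(d_{t,j}+N_j(x-x_t))$. By (1), $d_{k,j}-\eta\le\mu_j(x_k)\le d_{k,j}$. Subadditivity of $N_j$ gives $\mu_j(x)\le\mu_j(x')+N_j(x-x')$, which also shows that $\mu_j$ is finite everywhere. ∎

## III. Problem Statement

***System Assumptions.*** We consider the system
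$$\Sigma:\quad x_{k+1}=f^q(z_k,w_k),\qquad y_k=g^q(z_k,v_k),\qquad d_k=\mu(x_k),\tag{2}$$
where $z_k=(x_k,d_k)\in\mathbb R^{n+p}$ collects the state and the attack. The mode $q$ lies in a finite set $\mathcal Q$ with at least two elements. Known inputs are absorbed into the mappings, which we take to be time-invariant.

**Assumption 1.** The mappings $f^q,g^q$ are known and Lipschitz with constant $\ell\ge1$. We have $z_0\in\mathcal Z_0$, $w_k\in\mathcal W$ and $v_k\in\mathcal V$ for known compact intervals. The state space $\mathcal X$ is $\mathbb R^n$, or $\mathbb R^n_{\ge0}$ if the states are known to be nonnegative.

**Assumption 2.** The true mode $q^*$ and the policy are constant in time. In mode $q$, the policy is an unknown member of a known class $\mathcal M^q=\mathcal M(\mathcal J^q)$.

Fix $L$ with $N^q_j(h)\le L\|h\|$ for all $q,j,h$, and let $w^c,v^c$ be the midpoints of $\mathcal W,\mathcal V$.

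**Definition 2** (Trajectories and Pairs). For $\sigma\ge0$, a *$\sigma$-trajectory* of mode $q$ and length $T\le\infty$ is a sequence $(z_k,y_k)_{k=0}^T$ with $x_k\in\mathcal X$, with $d_k=\mu(x_k)$ for a single $\mu\in\mathcal M^q$, and with
$$\operatorname{dist}(z_0,\mathcal Z_0)\le\sigma,\tag{3a}$$
$$\operatorname{dist}(x_{k+1},f^q(z_k,\mathcal W))\le\sigma,\tag{3b}$$
$$\operatorname{dist}(y_k,g^q(z_k,\mathcal V))\le\sigma.\tag{3c}$$
These trajectories form the system $\Sigma_\sigma$, so $\Sigma_0=\Sigma$. A *$\sigma$-pair* consists of two $\sigma$-trajectories of distinct modes with the same outputs. We write $\xi_k=(x_k,x'_k)$ for its joint state.

**Definition 3** (Correctness and Mode-Detectability). A *mode observer* maps the records $y_0,\dots,y_k$ to nonincreasing sets $\hat{\mathcal Q}_k\subseteq\mathcal Q$. It is *correct* for $\Sigma_\sigma$ if it retains every mode that has a $\sigma$-trajectory with the given record. The *exact observer* retains precisely those modes. A trajectory is *exposed* if $\hat{\mathcal Q}_k=\{q^*\}$ for some $k$.

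The system $\Sigma_\sigma$ is *mode-detectable under destabilization* (MDD) if some correct observer exposes every trajectory with unbounded state.

**Problem 1.** Under Assumptions 1 and 2: i) design a correct observer that avoids the feasibility problems solved by the exact observer; ii) characterize the MDD property; iii) bound the state reached, and the time taken, before all false modes are eliminated.

## IV. Proposed Observer Design

### A. Multiple-Model Structure

We keep the three-part architecture of [1] and change the elimination criterion.

*1) Mode-Matched Estimators.* The next assumption is used only in statements about Algorithm 1.

**Assumption 3.** For each $q$, a causal estimator returns $\hat z^q_k=(\hat x^q_k,\hat d^q_k)$ with $\hat x^q_k\in\mathcal X$. If $q=q^*$, then $\|\hat z_k^q-z_k\|\le\Delta$ for all $k$, with $\Delta>0$ known.

The midpoint of a correct interval observer with a known width bound, projected so that $\hat x^q_k\in\mathcal X$, is such an estimator. Nothing is required of the errors in false modes. We enlarge $\Delta$ if needed so that it also bounds $\|w-w^c\|$ on $\mathcal W$ and $\|v-v^c\|$ on $\mathcal V$.

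*2) Mode Observer.* Put $\eta=(2+2L+\ell)\Delta$ and $\sigma_\Delta=(1+\ell)\eta$, and choose a memory $M\in\{1,2,\dots\}\cup\{\infty\}$. Omitting the superscript $q$, the tests at time $k$ are
$$\operatorname{dist}(\hat z_0,\mathcal Z_0)\le\eta\ \ \text{if }k=0,\qquad \|\hat x_k-f(\hat z_{k-1},w^c)\|\le\eta\ \ \text{if }k\ge1,\tag{4a}$$
$$\|y_k-g(\hat z_k,v^c)\|\le\eta,\tag{4b}$$
$$-N_j(\hat x_t-\hat x_k)-\eta\le\hat d_{k,j}-\hat d_{t,j}\le N_j(\hat x_k-\hat x_t)+\eta.\tag{4c}$$
Test (4c) is applied for all $j$, for $t=0$ and for $\max(0,k-M)\le t<k$.

*3) Global Fusion.* The estimate of $z_k$ is the union of the balls of radius $\Delta$ around the surviving $\hat z^q_k$.

> **Algorithm 1.** Set $\hat{\mathcal Q}_{-1}=\mathcal Q$. For $k=0,1,\dots$:
> 1. Compute $\hat z^q_k$ for each $q\in\hat{\mathcal Q}_{k-1}$.
> 2. Let $\hat{\mathcal Q}_k$ consist of the $q\in\hat{\mathcal Q}_{k-1}$ that pass (4a)–(4c).
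> 3. Return $\hat{\mathcal Q}_k$ and the fused estimate.

### B. Properties of the Observer

**Lemma 1** (Correctness). *Under Assumptions 1–3, Algorithm 1 is correct for $\Sigma$.*

*Proof.* For $q=q^*$, the three residuals in (4a) and (4b) are at most $\Delta$, $(1+\ell)\Delta$ and $\ell\Delta$. The true data satisfy (1) with no slack. Replacing them by estimates costs at most $(2+2L)\Delta$. ∎

Conversely, a surviving mode explains the data with a bounded amount of extra noise.

**Lemma 2** (Approximate Completeness). *Under Assumptions 1–3, let $q\in\hat{\mathcal Q}_k$ and $\max(0,k-M)\le k_0\le k$. For some $\mu\in\mathcal M^q$, the points $\tilde z_t=(\hat x^q_t,\mu(\hat x_t^q))$ and the measured outputs satisfy (3a), and satisfy (3b)–(3c) on the window $[k_0,k]$, with $\sigma=\sigma_\Delta$. In particular, if $M=\infty$, mode $q$ has a $\sigma_\Delta$-trajectory with outputs $y_0,\dots,y_k$.*

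*Proof.* Any two indices in $\{0\}\cup[k_0,k]$ have been compared in (4c). Proposition 1 gives $\mu$ with $\|\tilde z_t-\hat z_t^q\|\le\eta$ at these indices. Substituting $\tilde z_t$ for $\hat z^q_t$ increases each residual in (4a) and (4b) by at most $\ell\eta$. ∎

## V. Mode-Detectability

Assumptions 1 and 2 hold throughout this section.

### A. General Lipschitz Plants

**Definition 4** (Ambiguity Radius). Let $R_\sigma(T)$ be the supremum of $\|\xi_k\|$ over all $k\le T$ and all $\sigma$-pairs of length $k$, with $\sup\emptyset=0$. Put $R_\sigma=\sup_TR_\sigma(T)$.

By Proposition 1, the policies can be replaced by the inequalities (1) with $\eta=0$. Thus $R_\sigma(T)$ is the value of a finite-dimensional program. For piecewise affine plants with finitely many pieces and polytopic slope sets, it reduces to finitely many linear programs.

**Lemma 3** (Compactness). *Each $R_\sigma(T)$ is finite. Any sequence of $\sigma$-trajectories with lengths tending to infinity has a subsequence converging termwise to an infinite $\sigma$-trajectory. The same holds for $\sigma$-pairs.*

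*Proof.* We have $\|\mu(0)\|\le(1+L)\|z_0\|$. By induction, $z_k$ and $y_k$ are therefore bounded in terms of $k$ and $\sigma$ alone. Take a diagonal subsequence along which the modes are fixed. The conditions $x_k\in\mathcal X$, (3), and (1) with $\eta=0$ pass to the limit. Proposition 1 supplies the limiting policies. ∎

Compactness alone does not turn large excursions into an unbounded trajectory, because the excursions may occur later and later. We prevent this by erasing loops. The policies are unaffected, since they depend only on the state.

**Lemma 4** (Bounded or Divergent). *Let $\sigma\ge0$ and $h>0$.*

*i) If $r>0$ and*
$$R_{\sigma+h}\big(\lceil2r/h\rceil^{2n}+1\big)\le r,\tag{5}$$
*then $R_\sigma\le r$.*

*ii) If $R_\sigma=\infty$, there is an infinite $(\sigma+h)$-pair with $\|\xi_k\|\to\infty$.*

*Proof.* Partition $\mathbb R^{2n}$ into cells of diameter at most $h$. Given a $\sigma$-pair of finite length $T$, put $t_0=0$. While $t_i<T$, let $t_{i+1}$ be the last time at which the pair visits the cell of $\xi_{t_i+1}$. This gives $0=t_0<\dots<t_m=T$, where $\xi_{t_1},\dots,\xi_{t_m}$ lie in distinct cells and
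$$\|\xi_{t_{i+1}}-\xi_{t_i+1}\|\le h.$$
Keep only the times $t_i$, together with their attacks and outputs. Conditions (3a) and (3c) are unchanged, and the error in (3b) grows by at most $h$. The result is a $(\sigma+h)$-pair with the same policies and the same final point.

i) Choose the partition so that $[-r,r]^{2n}$ is a union of $\lceil2r/h\rceil^{2n}$ cells. If a $\sigma$-pair has a point outside this cube, stop at the first such point and shorten the pair as above. The points $\xi_{t_1},\dots,\xi_{t_{m-1}}$ lie in distinct cells of the cube, so $m\le\lceil2r/h\rceil^{2n}+1$. This contradicts (5).

ii) Use the grid of half-open cubes of side $h$. Shorten a sequence of $\sigma$-pairs whose final points tend to infinity. Since each $R_{\sigma+h}(T)$ is finite, the shortened lengths tend to infinity, and Lemma 3 gives a limit pair. For each $r$, the number of terms of a shortened pair in the open ball of radius $r$ is at most one plus the number of cells meeting that ball. As the ball is open, the limit obeys the same bound. Hence $\|\xi_k\|\to\infty$. ∎

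**Theorem 1** (Characterization of Mode-Detectability). *Suppose Assumptions 1 and 2 hold, and let $\bar\sigma\in(0,\infty]$. The following are equivalent:*

*(a) $\Sigma_\sigma$ is MDD for every $\sigma\in[0,\bar\sigma)$;*

*(b) $R_\sigma<\infty$ for every $\sigma\in[0,\bar\sigma)$;*

*(c) for every $\sigma\in[0,\bar\sigma)$, inequality (5) holds for some $h,r>0$.*

*Moreover, the exact observer for $\Sigma_\sigma$ returns $\hat{\mathcal Q}_k=\{q^*\}$ whenever $\|x_k\|>R_\sigma(k)$. Under Assumption 3, Algorithm 1 applied to $\Sigma$ with $M=\infty$ does so whenever $\|x_k\|>R_{\sigma_\Delta}(k)$.*

*Proof.* A false mode retained by the exact observer at time $k$ yields a $\sigma$-pair containing the true trajectory. Hence $\|x_k\|\le R_\sigma(k)$. Lemmas 1 and 2 give the corresponding statement for Algorithm 1. In particular, (b) implies (a).

Let $\sigma<\bar\sigma$, and choose $h>0$ with $\sigma+h<\bar\sigma$. If $R_\sigma=\infty$, Lemma 4 ii) gives an infinite $(\sigma+h)$-pair in which at least one trajectory is unbounded. Every correct observer for $\Sigma_{\sigma+h}$ retains both modes on its outputs, so (a) fails. Thus (a) implies (b).

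Finally, (b) implies (c) with this $h$ and $r=R_{\sigma+h}+1$, and (c) implies (b) by Lemma 4 i). ∎

The conclusion sought in [1], a uniform elimination time, now follows for systems whose trajectories are all unbounded.

**Corollary 1** (Elimination Time). *Apply to $\Sigma$ the exact observer and put $R=R_0$, or apply Algorithm 1 under Assumption 3 with $M=\infty$ and put $R=R_{\sigma_\Delta}$. Suppose $R<\infty$.*

*i) If every infinite trajectory of $\Sigma$ is unbounded, there is a $K$, independent of the mode, policy, initial state and noise, with $\hat{\mathcal Q}_k=\{q^*\}$ for all $k\ge K$.*

*ii) If $\|x_k\|\ge c\lambda^k$ for all $k$, with $c>0$ and $\lambda>1$, then all false modes are eliminated once $c\lambda^k>R$.*

*Proof.* If i) fails, Theorem 1 gives arbitrarily long trajectories inside the ball of radius $R$. Lemma 3 then gives a bounded infinite trajectory. Part ii) is immediate from Theorem 1. ∎

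### B. Conditions Independent of the Noise Level

**Assumption 4** (Homogeneous Principal Part). There are homogeneous mappings $\bar f^q,\bar g^q$ and $b>0$ such that
$$\|f^q(z,w)-\bar f^q(z)\|\le b,\qquad\|g^q(z,v)-\bar g^q(z)\|\le b$$
for all $q$, $z$, $w\in\mathcal W$ and $v\in\mathcal V$, and such that $\|z\|\le b$ on $\mathcal Z_0$.

This includes linear plants with bounded nonlinearities. Since $\bar f^q(z)=\lim_{t\to\infty}f^q(tz,w)/t$, and likewise for $\bar g^q$, both mappings are $\ell$-Lipschitz. We call $\Sigma$ *nondegenerate* if $f^q=\bar f^q+w$, $g^q=\bar g^q+v$, and $\mathcal Z_0,\mathcal W,\mathcal V$ contain balls of some radius $\nu>0$ about the origin.

Let $\bar\Sigma$ be the system with mappings $\bar f^q,\bar g^q$, the same policy classes and state space, no noise and initial set $\{0\}$. Denote its radii by $\bar R$, and put $\Gamma=\bar R_1$. Scaling gives $\bar R_\sigma=\sigma\Gamma$ for $\sigma>0$. A $\sigma$-pair of either $\Sigma$ or $\bar\Sigma$ is a $(\sigma+b)$-pair of the other, so
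$$R_\sigma\le(\sigma+b)\Gamma.\tag{6}$$
If $\Sigma$ is nondegenerate, every $\nu$-pair of $\bar\Sigma$ is a $0$-pair of $\Sigma$.

**Definition 5** (Ambiguous Growth Rate). A *free $\sigma$-pair* is defined like a $\sigma$-pair of $\bar\Sigma$, with (3a) replaced by $\|\mu(0)\|\le\sigma$ for both policies. Let $a_T$ be the supremum of $\|\xi_T\|$ over free $0$-pairs of length $T$ with $\|\xi_0\|\le1$, and put
$$\lambda^\star=\inf_{T\ge1}a_T^{1/T}.$$

Every free $\sigma$-pair satisfies
$$\|\xi_{k+1}\|\le c_0(\|\xi_k\|+\sigma),\qquad c_0=1+\ell(1+L).\tag{7}$$
Windows and positive multiples of free $0$-pairs are again free $0$-pairs. Hence $a_{S+T}\le a_Sa_T$, and Fekete's lemma gives $a_T^{1/T}\to\lambda^\star$.

**Lemma 5** (Growth Bounds). *Let Assumption 4 hold.*

*i) If $\lambda>0$ and $a_T<\lambda^T$, there is $c_1$ such that every free $\sigma$-pair of length $T$, with $\sigma>0$, satisfies $\|\xi_T\|\le\lambda^T\|\xi_0\|+c_1\sigma$.*

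*ii) If $\lambda^\star>0$, there is an infinite free $0$-pair with $\|\xi_0\|=1$ and $\|\xi_k\|\ge(\lambda^\star)^k$ for all $k$.*

*Proof.* In the limits below, we obtain policies vanishing at the origin by applying Proposition 1 to the limiting data together with the point $(0,0)$.

i) By scaling, take $\sigma=1$. If the claim fails, then for each integer $i$ some free $1$-pair has $\|\xi_T\|>\lambda^T\|\xi_0\|+i$. By (7), their initial norms tend to infinity. Divide each pair by its initial norm and pass to a convergent subsequence. The limit is a free $0$-pair with $\|\xi_0\|=1$ and $\|\xi_T\|\ge\lambda^T>a_T$, a contradiction.

ii) Fix $i\ge2$ and put $\lambda_i=(1-1/i)\lambda^\star$. We claim that some free $0$-pair of length $i$ has $\|\xi_0\|=1$ and $\|\xi_k\|\ge\lambda_i^k$ for all $k\le i$. Otherwise, every free $0$-pair of length at least $i$ has a time $1\le k\le i$ with $\|\xi_k\|\le\lambda_i^k\|\xi_0\|$. Cut a pair of length $T$ into such blocks and a remainder shorter than $i$, and apply (7) to the remainder. This gives $a_T=O(\lambda_i^T)$, contrary to $a_T\ge(\lambda^\star)^T$. The claim follows, and a diagonal limit as $i\to\infty$ finishes the proof. ∎

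**Theorem 2** (Noise-Independent Conditions). *Suppose Assumptions 1, 2 and 4 hold.*

*i) The following are equivalent:*

- *(a) $\Sigma_\sigma$ is MDD for some $\sigma>b$;*
- *(b) $\Sigma_\sigma$ is MDD for every $\sigma\ge0$;*
- *(c) $\Gamma<\infty$;*
- *(d) $\bar R_1(\lceil4r\rceil^{2n}+1)\le r$ for some $r>0$.*

*In case (d), $\Gamma\le2r$. If $\Sigma$ is nondegenerate, these conditions hold if and only if $\Sigma$ itself is MDD.*

*ii) Let $\lambda\ge1$. Let $\sigma>b$, or let $\sigma=0$ and $\Sigma$ be nondegenerate. Some correct observer for $\Sigma_\sigma$ exposes every trajectory with $\limsup_k\|x_k\|^{1/k}>\lambda$ if and only if $\lambda^\star\le\lambda$. Furthermore,*
$$\lambda^\star<1\ \Longrightarrow\ \Gamma<\infty\ \Longrightarrow\ \lambda^\star\le1.$$

*iii) Under Assumption 3, suppose Algorithm 1 retains a false mode at time $k$. If $M=\infty$, then $\|x_k\|\le(\sigma_\Delta+b)\Gamma$. If $a_T<\lambda^T$ for some $\lambda>0$ and finite $T\le M$, then*
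$$\|x_k\|\le c\,(\sigma_\Delta+b)\sum_{i=0}^k\lambda^i,\tag{8}$$
*where $c$ does not depend on $k$, $\Delta$ or $b$.*

*Proof.* i) By (6) and Theorem 1, (c) implies (b). Clearly (b) implies (a), and also that $\Sigma$ is MDD.

Suppose $\Gamma=\infty$. For every $\varepsilon>0$ we have $\bar R_{\varepsilon/2}=\infty$, so Lemma 4 ii) gives a divergent $\varepsilon$-pair of $\bar\Sigma$. Taking $\varepsilon=\sigma-b$ refutes (a). In the nondegenerate case, taking $\varepsilon=\nu$ shows that $\Sigma$ is not MDD.

Condition (c) gives (d) with $r=\Gamma+1$. Conversely, (d) and Lemma 4 i), applied to $\bar\Sigma$ with $\sigma=h=1/2$, give $\Gamma/2\le r$.

iii) The first bound follows from Theorem 1 and (6). For the second, let $q$ be the false mode, and put $\xi_t=(x_t,\hat x^q_t)$ and $\sigma'=(1+L)(\sigma_\Delta+b)$. By Lemma 2 and the bound $\|\mu(0)\|\le(1+L)\|z_0\|$, each window of $\xi_0,\dots,\xi_k$ of length at most $T$ is the state sequence of a free $\sigma'$-pair. Also $\|\xi_0\|\le\sigma'$. Hence (7) bounds the first $T$ terms by a fixed multiple of $\sigma'$, and Lemma 5 i) gives
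$$\|\xi_{t+T}\|\le\lambda^T\|\xi_t\|+c_1\sigma'\qquad(t+T\le k).$$
Iterating proves (8).

ii) Every $\sigma$-pair of $\Sigma$ is a free $(1+L)(\sigma+b)$-pair. The iteration just used therefore gives
$$R_\sigma(k)=O\Big(\sum_{i=0}^k\theta^i\Big)\quad\text{for every }\theta>\lambda^\star,$$
and the same bound holds for $\bar R_1(k)$. Thus $\lambda^\star<1$ implies $\Gamma<\infty$.

Let $\lambda^\star\le\lambda$, and consider a trajectory whose growth rate exceeds $\lambda$. Choosing $\theta$ strictly between $\lambda$ and that rate shows that $\|x_k\|>R_\sigma(k)$ for some $k$. The exact observer then exposes the trajectory.

Conversely, for any $\varepsilon>0$, a small multiple of the pair in Lemma 5 ii) is an $\varepsilon$-pair of $\bar\Sigma$. Taking $\varepsilon=\sigma-b$ or $\varepsilon=\nu$ makes it a $\sigma$-pair of $\Sigma$. If $\lambda^\star>\lambda$, one of its trajectories has growth rate above $\lambda$ and cannot be exposed. The same pair shows that $\lambda^\star>1$ implies $\Gamma=\infty$. ∎

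By (8), finite memory suffices when $\lambda^\star<1$. For nondegenerate systems, no correct observer can guarantee a radius below $R_0\ge\nu\Gamma$. With $M=\infty$, Algorithm 1 is therefore optimal up to the factor $(\sigma_\Delta+b)/\nu$, however large $\Gamma$ is.

### C. An Eigenvalue Test

Suppose now that $\bar f^q(z)=A^qx+G^qd$ and $\bar g^q(z)=C^qx+H^qd$.

**Definition 6** (Shared Eigenvalue). A number $s\in\mathbb C$ is a *shared eigenvalue* if there are $q\ne q'$, $J\in\mathcal J^q$, $J'\in\mathcal J^{q'}$ and a nonzero $(\chi,\chi')\in\mathbb C^{2n}$ with
$$\begin{gathered}(A^q+G^qJ)\chi=s\chi,\qquad(A^{q'}+G^{q'}J')\chi'=s\chi',\\(C^q+H^qJ)\chi=(C^{q'}+H^{q'}J')\chi'.\end{gathered}\tag{9}$$
When $\mathcal X=\mathbb R^n_{\ge0}$, we require $s,\chi,\chi'$ to be real and nonnegative.

For $q\ne q'$, define
$$P(s)=\begin{bmatrix}A^q-sI&0&G^q&0\\0&A^{q'}-sI&0&G^{q'}\\C^q&-C^{q'}&H^q&-H^{q'}\end{bmatrix},$$
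and call $s$ a *zero* if $\ker P(s)\ne\{0\}$. We consider two classes.

- *Positive:* $\mathcal X=\mathbb R^n_{\ge0}$, and each $\mathcal J^q=[\underline J^q,\overline J^q]$ is an interval.
- *Nonresonant:* $\mathcal X=\mathbb R^n$, and for all $q\ne q'$ the matrix $P(s)$ has full column rank for some $s$. In addition, its zeros on each circle $|s|=r\ge1$, if any, are either one real number or one conjugate pair whose argument is an irrational multiple of $\pi$. Multiplicities are unrestricted.

In these classes, a nonlinear policy can hide a destabilization only if a linear one can.

**Theorem 3** (Eigenvalue Test). *Suppose Assumptions 1, 2 and 4 hold with linear principal parts, and the system is positive or nonresonant. The following are equivalent: (a) $\Gamma<\infty$; (b) $\lambda^\star<1$; (c) there is no shared eigenvalue with $|s|\ge1$.*

*Proof.* Theorem 2 shows that (b) implies (a).

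Suppose (9) holds with $|s|\ge1$. Multiplying by a scalar if necessary, assume $\operatorname{Re}(\chi,\chi')\ne0$. Use the linear policies $J,J'$, and take
$$\xi_k=\varepsilon\operatorname{Re}\big(s^k(\chi,\chi')\big)\ \text{ if }|s|>1,\qquad \xi_k=\varepsilon k\operatorname{Re}\big(s^k(\chi,\chi')\big)\ \text{ if }|s|=1.$$
The outputs agree, and the errors in (3a) and (3b) are $O(\varepsilon)$ uniformly in $k$. For small $\varepsilon>0$ this is a $1$-pair of $\bar\Sigma$. It is unbounded, because $(s/|s|)^k\to1$ along a subsequence. Hence (a) implies (c).

It remains to find a shared eigenvalue of modulus at least one when $\lambda^\star\ge1$. Take the pair of Lemma 5 ii), and put $\zeta_k=(x_k,x'_k,d_k,d'_k)$. Since its policies vanish at the origin,
$$\pm d_{k,j}\le N_j^q(\pm x_k),\qquad\pm d'_{k,j}\le N_j^{q'}(\pm x'_k).\tag{10}$$
We shall find $\zeta=(\chi,\chi',\delta,\delta')\ne0$ in $\ker P(s)$, with $|s|\ge1$, such that $\delta=J\chi$ and $\delta'=J'\chi'$ for some $J\in\mathcal J^q$ and $J'\in\mathcal J^{q'}$. Then $(\chi,\chi')\ne0$ and (9) holds.

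*Positive case.* Here (10) reads $\underline J^qx_k\le d_k\le\overline J^qx_k$, and likewise for $q'$. For $\lambda>\lambda^\star$, the series $S(\lambda)=\sum_k\lambda^{-k}\zeta_k$ converges, because $\|\xi_k\|\le a_k$. Summing the system equations gives
$$P(\lambda)S(\lambda)=-\lambda(\xi_0,0).$$
The states are nonnegative, so
$$\|S(\lambda)\|_1\ge\sum_k\lambda^{-k}\|\xi_k\|_1\ge\sum_k(\lambda^\star/\lambda)^k,$$
which tends to infinity as $\lambda\downarrow\lambda^\star$. Let $\zeta$ be a limit point of $S(\lambda)/\|S(\lambda)\|_1$. Then $\zeta\neq0$, $P(\lambda^\star)\zeta=0$, $\chi,\chi'\ge0$ and $\underline J^q\chi\le\delta\le\overline J^q\chi$. Rowwise convex combinations of $\underline J^q$ and $\overline J^q$ give $J\in\mathcal J^q$ with $J\chi=\delta$. The same argument gives $J'$.

*Nonresonant case.* Consider all infinite sequences $(\zeta_k)$ that solve the linear state equations with equal outputs, ignoring the policies. If $\xi_0=0$, the formal series $\sum_k\zeta_ks^{-k}$ is annihilated by $P(s)$. Since $P$ has a rational left inverse, the sequence vanishes. The solutions therefore form a shift-invariant space of dimension at most $2n$.

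Consequently, for large $k$ our sequence is a finite sum of terms $s^k\pi_s(k)$, with $s\neq0$ and nonzero vector polynomials $\pi_s$. Comparing coefficients shows that the leading coefficient of $\pi_s$ lies in $\ker P(s)$. The largest modulus $r$ that occurs is at least one, since $\|\xi_k\|\ge1$. By nonresonance, there are an integer $m\ge0$, a zero $s$ with $|s|=r$ and a nonzero $\zeta\in\ker P(s)$, real if $s$ is real, such that
$$k^{-m}r^{-k}\zeta_k-\operatorname{Re}\big((s/r)^k\zeta\big)\to0.$$

Divide (10) by $k^mr^k$ and pass to limits. If $s$ is real, use even $k$. Otherwise, use the density of $(s/r)^k$ in the unit circle. In both cases, homogeneity of $N^q_j$ yields
$$\operatorname{Re}(\omega\delta_j)\le N_j^q(\operatorname{Re}(\omega\chi))\quad\text{for all }\omega\in\mathbb C.$$
Applying this to $\pm\omega$ shows that $\operatorname{Re}(\omega\chi)\mapsto\operatorname{Re}(\omega\delta_j)$ is a well-defined linear functional dominated by $N^q_j$. By the Hahn–Banach theorem, it extends to a row $J_j$ with $J_jh\le N_j^q(h)$ for all $h$. Since $\mathcal J_j^q$ is closed and convex, $J_j\in\mathcal J^q_j$. Also $J_j\chi=\delta_j$. The same argument gives $J'$. ∎

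Finally, we return to general Lipschitz plants described, as in [1], by closed-loop Jacobian bounds. Choose interval matrices such that, for all $\mu\in\mathcal M^q$,
$$f^q(\cdot,\mu(\cdot),w^c)\in\mathcal M([\underline F^q,\overline F^q]),\qquad g^q(\cdot,\mu(\cdot),v^c)\in\mathcal M([\underline Y^q,\overline Y^q]).\tag{11}$$
They exist by Lipschitz continuity. Let $\Sigma^\sharp$ be the linear system $x_{k+1}=d_k^{(1)}$, $y_k=d_k^{(2)}$ on $\mathcal X$, with initial set $\{0\}$, whose two policy blocks have these intervals as slope sets. Let $\Gamma^\sharp$ be its constant $\Gamma$.

**Corollary 2** (Sharp Condition on Jacobian Bounds). *Suppose Assumptions 1 and 2 and (11) hold. If $\Gamma^\sharp<\infty$, then $R_\sigma<\infty$ and $\Sigma_\sigma$ is MDD for all $\sigma\ge0$. If $\Gamma^\sharp=\infty$, some system satisfying (11) is not MDD.*

*For $\mathcal X=\mathbb R^n_{\ge0}$, we have $\Gamma^\sharp<\infty$ if and only if there are no $q\ne q'$, $\lambda\ge1$ and nonzero $(\chi,\chi')\ge0$ with*
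$$\begin{gathered}\underline F^q\chi\le\lambda\chi\le\overline F^q\chi,\qquad\underline F^{q'}\chi'\le\lambda\chi'\le\overline F^{q'}\chi',\\\underline Y^q\chi\le\overline Y^{q'}\chi',\qquad\underline Y^{q'}\chi'\le\overline Y^q\chi.\end{gathered}$$

*Proof.* Use the mappings in (11) as policies for $\Sigma^\sharp$. Since the noise and initial sets are bounded, every $\sigma$-pair of $\Sigma$ has the states and outputs of a $\sigma'$-pair of $\Sigma^\sharp$, with $\sigma'>0$ independent of the pair. Hence $R_\sigma\le\sigma'\Gamma^\sharp$, and Theorem 1 applies.

If $\Gamma^\sharp=\infty$, Lemma 4 ii) with $\sigma=h=1/2$ gives a divergent $1$-pair of $\Sigma^\sharp$, with policies $(F^q,Y^q)$ and $(F^{q'},Y^{q'})$. For the other modes, choose any linear maps in the intervals. The plant $x_{k+1}=F^q(x_k)+w_k$, $y_k=Y^q(x_k)+v_k$, with slope sets $\{0\}$ and unit balls as noise and initial sets, satisfies (11) and is not MDD.

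The last claim is the positive case of Theorem 3, because an interval matrix $[\underline F,\overline F]$ maps $\chi\ge0$ onto $[\underline F\chi,\overline F\chi]$. ∎

## VI. Illustrative Examples

### A. Instability Does Not Imply Mode-Detectability

Let $e_1,e_2$ be the unit vectors of $\mathbb R^2$, and consider two modes in which the attack enters the actuator and one sensor:
$$x_{k+1}=\tfrac12x_k+\beta_qd_k+w_k,\qquad y_k=(x_k,x_k)+e_qd_k+v_k,$$
with $\beta_1=3/2$ and $\beta_2=-3$. Take $x_0\in[1,2]$, $|w_k|\le1/2$, $0\in\mathcal V$, and the policies $\mu^1(x)=x$ and $\mu^2(x)=-x/2$.

The closed-loop Jacobian is $2$ in both modes, so [1, Assumption 4] holds, and every trajectory under these policies diverges. All mappings are linear, hence mixed-monotone. In each mode, the noise-free output is an invertible function of $(x,d)$, so the stability condition of [1, Lemma 2] holds with $D_1=I$ and $D_2=0$.

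Nevertheless, with zero noise, mode 1 from $x_0=1$ and mode 2 from $x_0=2$ both produce $y_k=2^k(2,1)$. No correct observer eliminates either mode, which disproves [1, Theorem 1]. The proof there compares the output mappings at the same state, whereas a false mode may explain the data with a different state.

Now let $\mathcal X=\mathbb R$ and $\mathcal J^1=\mathcal J^2=[-L,L]$, with nondegenerate noise and initial sets. The zeros of $P$ are $1/2$ and $2$, and $\ker P(2)$ is spanned by $(1,2,1,-1)$. The system is nonresonant, and $2$ is a shared eigenvalue exactly when the slopes $1$ and $-1/2$ are allowed. By Theorems 2 and 3, it is MDD if and only if $L<1$. Destabilization is possible for every $L>1/6$. Criteria for unconstrained attacks cannot detect the range $1/6<L<1$, since they admit the ambiguous pair above.

### B. The Role of Nonlinear Policies and of Memory

Let both modes have the nondegenerate plant
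$$x_{k+1}=(x_{k,2},d_k)+w_k,\qquad y_k=z_k+v_k,\qquad\mathcal X=\mathbb R^2.$$
They differ in the coordinate that the attacker reads: $\mathcal J^1=\{[-\kappa\ \ 0]\}$ with $\kappa>0$, and $\mathcal J^2=\{0\}\times[-\gamma,\gamma]$. There is no shared eigenvalue, since (9) would require $s^2=-\kappa$ and $\alpha s=-\kappa$ for a real slope $\alpha$.

*The case $\kappa=4$, $\gamma\ge6$.* Let $u_0=1$, $u_1=2$ and $u_{k+2}=-4u_k$, so that $|u_k|=2^k$. The sequence $z_k=(u_k,u_{k+1},u_{k+2})$ solves mode 1. For $k>t$,
$$|d_k-d_t|\le2(|u_{k+1}|+|u_{t+1}|)\le6|x_{k,2}-x_{t,2}|,$$
so it also solves mode 2 by Proposition 1. A small multiple starts in $\mathcal Z_0$, and the system is not MDD. Thus the eigenvalue test does not extend to all linear plants.

*The case $\kappa=1$.* The system is MDD for every $\gamma$. Otherwise $\Gamma=\infty$, and Lemma 4 ii) gives a pair with $\|\xi_k\|\to\infty$. Put $u_k=x_{k,2}$. Up to uniformly bounded errors,
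$$x'_k=x_k,\qquad x_{k+1}=(u_k,u_{k+1}),\qquad u_{k+2}=-u_k,\qquad u_{k+1}=\mu(u_k),$$
with $\mu:\mathbb R\to\mathbb R$ Lipschitz. If $u_k$ were bounded along a subsequence, so would be $\xi_{k+1}$. Hence $|u_k|\to\infty$.

Each sequence $(u_{4m+i})_m$ has bounded increments, so it tends to $+\infty$ or $-\infty$. The limits for $i$ and $i+2$ are opposite. Thus, for some $i$, the limits for $i,i+1,i+2$ are $+\infty,+\infty,-\infty$. Each of the first two sequences passes within a bounded distance of every large real number. The first therefore forces $\mu(u)\to+\infty$ as $u\to+\infty$, while the second forces $\mu(u)\to-\infty$. This is a contradiction.

For $\gamma\ge3$, unlimited memory is essential to Algorithm 1. Let $\bar u_k$ repeat $2,1,-2,-1$, and put $\bar z_k=(\bar u_k,\bar u_{k+1},\bar u_{k+2})$. The points $(\bar u_k,\bar u_{k+1})$ and the origin lie on the graph of a 3-Lipschitz function. Hence $\bar z_k$ gives a periodic free $0$-pair, and Theorem 2 ii) shows that $\lambda^\star=1$.

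For small $\varepsilon>0$, the sequence $z_k=\varepsilon k\bar z_k$ is an unbounded trajectory of mode 1. It satisfies $z_0=0$ and
$$|d_k|\le2|x_{k,2}|,\qquad|d_k-d_t|\le3|x_{k,2}-x_{t,2}|+8\varepsilon|k-t|.$$
Take $v_k=0$ and the estimators $\hat z_k^q=y_k$. Tests (4a) and (4b) are the same for both modes, and mode 2 passes (4c) forever if $8\varepsilon M\le\eta$. So every finite memory fails on some unbounded trajectory, while $M=\infty$ exposes them all.

Two identical scalar integrators also have $\lambda^\star=1$, but $\Gamma=\infty$. The growth rate alone therefore cannot replace condition (d) of Theorem 2.

## VII. Conclusion

We characterized when destabilizing attacks with time-invariant, slope-bounded policies reveal a constant hidden mode. For Lipschitz plants, and up to an arbitrarily small enlargement of the uncertainty, this property is equivalent to a finite ambiguity radius and has a finite-horizon certificate. With a homogeneous principal part, one certificate covers all noise levels. With a linear principal part in the positive or nonresonant class, the condition becomes an eigenvalue test. Given bounded-error mode-matched estimators, residual and pairwise slope tests identify the mode along every unbounded trajectory whenever this is possible at every noise level. We have not settled whether finiteness of $\Gamma$ is decidable for all linear plants.
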